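# A SHORT PROOF OF SMOOTHNESS AND INVARIANCE FOR THE GAUSS-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

Key Words: Gauss-Newton method, underdetermined systems, limit map, invariant foliations.

AMS subject classification: 65H10, 37D10.

## ABSTRACT

Near a regular zero of an underdetermined system of class $C^{k+1}$, $k\ge1$, the limit of the Gauss-Newton iteration is a $C^k$-function of the starting point. Its level sets form an invariant $C^k$-foliation which meets the solution manifold orthogonally. We give a short proof of these two results of Beyn under their original assumptions. Each Gauss-Newton step is written as a matrix times the *initial* residual. The matrices obey a linear recursion with a small coefficient, and one estimate shows that they are summable in $C^k$. Convergence and smoothness are obtained together, using only finite-dimensional calculus.

## 1. INTRODUCTION

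Let $F\in C^{k+1}(\mathbb R^{m+p},\mathbb R^m)$ for an integer $k\ge1$, and suppose that the system

$$F(v)=0 \tag{1.1}$$

has a solution $\bar v$ which is regular, that is, $F'(\bar v)$ has rank $m$. The *Gauss-Newton method* iterates the map

$$T(v)=v-A(v)F(v),\qquad A(v)=F'(v)^+=F'(v)^{\mathsf T}\big(F'(v)F'(v)^{\mathsf T}\big)^{-1}. \tag{1.2}$$

For $v$ close to $\bar v$ the iterates $T^n(v)$ converge quadratically to a solution $T_\infty(v)$ of (1.1), see Deuflhard and Heindl [4], Allgower and Georg [1].

Beyn [2, Theorems 2.2 and 3.1] proved that $T_\infty$ is of class $C^k$ near $\bar v$. He also proved that its fibers foliate a neighborhood of $\bar v$ into invariant $C^k$-manifolds orthogonal to the solution manifold. This result has since been used to study retractions onto constraint manifolds, see Zhang [11].

There are two proofs of smoothness in [2]. The first is for $k=1$ and combines quadratic convergence with an analysis of infinite products of perturbed projectors. The second covers all $k$ and applies the implicit function theorem in a Banach space of decaying sequences. It requires the smoothness of a substitution operator on that space and a bounded inverse for the linearized orbit equation. Prüss, Simonett and Wilke [9] use a method of the second kind for parabolic equations.

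Limit maps of more general iterations are studied by Falconer [5], and stable foliations by Fenichel [6]. Closest to the present approach are the recent papers of Chen, He and Huang [3] and of Zheng and Chen [12]. They sum the derivatives of the steps after splitting them into tangential and normal parts. They treat derivatives of order one and two, and assume a Lipschitz or Hölder condition on the highest derivative. No such condition is available for the map (1.2).

We also sum the steps, but we first take out the factor $F$. The new residual can be written as $F\circ T=RF$, where $R$ is a matrix function of class $C^k$ that vanishes on the solution manifold. Consequently,

$$T^n-T^{n+1}=A_nF,\qquad\text{where}\quad A_0=A,\quad A_{n+1}=(A_n\circ T)\,R. \tag{1.3}$$

The steps themselves are related by composition with $T$, which gives no contraction. The recursion for $A_n$ contains in addition the small factor $R$. In Section 2 we show that this makes $\sum A_n$ converge in $C^k$, so that $T_\infty=\mathrm{id}-(\sum A_n)F$ is of class $C^k$. The argument is the same for every $k$. It needs no sequence space, no splitting of derivatives and no prior convergence theorem. In Section 3 the foliation is obtained from the inverse function theorem in $\mathbb R^{m+p}$.

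The individual tools are familiar. The factorization is an instance of Hadamard's lemma, and a similar integral appears for another purpose in [2, (3.7)]. The iterates are kept in a neighborhood as in the usual proof of the Lyusternik-Graves theorem [7]. Inequality (2.6) is the standard estimate for weighted composition and transfer operators on $C^k$, cf. [8], [10]. The coordinates of Section 3 are Beyn's, and deriving the fibers from a smooth limit map is standard, cf. [12, Remark 3.5]. The contribution of this note is the reduction of the theorem to the recursion (1.3).

## 2. SMOOTHNESS OF THE LIMIT OPERATOR $T_\infty$

We translate $\bar v$ to the origin and use Euclidean norms, with the induced norms for linear and multilinear maps. Wherever $F'$ has rank $m$, the functions $A$ and $T$ are of class $C^k$, we have $F'A=I$, and

$$P(v)=I-A(v)F'(v)$$

projects orthogonally onto the null space $N(F'(v))$. Put $P_0=P(0)$, $X=N(F'(0))$ and $Y=X^\perp$. The classical implicit function theorem describes the solution set as follows.

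**Theorem 2.1:** Let $0$ be a regular zero of $F\in C^{k+1}(\mathbb R^{m+p},\mathbb R^m)$, $k\ge1$. There are open zero-neighborhoods $V_1\subset\mathbb R^{m+p}$, $U\subset X$ and a function $w_\infty\in C^{k+1}(U,Y)$ with $w_\infty(0)=0$ such that $F'$ has rank $m$ on $V_1$ and

$$M:=V_1\cap F^{-1}(0)=\{v_\infty(s):s\in U\},\qquad v_\infty(s):=s+w_\infty(s).$$

The tangent space of $M$ at $v$ is $N(F'(v))$.

The main result contains [2, Theorem 2.2].

**Theorem 2.2:** Let $F$ be as in Theorem 2.1. Then there is an open zero-neighborhood $V\subset V_1$ with $T(V)\subset V$ on which the iterates $T^n$ converge uniformly, together with their derivatives up to order $k$. The limit satisfies

$$T_\infty\in C^k(V,\mathbb R^{m+p}),\qquad T_\infty(V)\subset M\cap V,$$

and

$$T_\infty(v)=v,\qquad T_\infty'(v)=P(v)\qquad\text{for }v\in M\cap V. \tag{2.1}$$

To prepare the proof, we integrate $F'$ along the segment from $v$ to $T(v)$. For $v$ near $0$ this gives

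$$F(T(v))=R(v)F(v),\qquad R(v):=I-\int_0^1F'\big(v-tA(v)F(v)\big)\,dt\;A(v). \tag{2.2}$$

The function $R$ is of class $C^k$, since $F$, $F'$ and $A$ are. At a point $v\in M$ we have $R(v)=I-F'(v)A(v)=0$ and $T'(v)=P(v)$. In particular $R(0)=0$ and $\|T'(0)\|\le1$. Hence there is a closed ball $K=\{\|v\|\le r\}\subset V_1$, $r>0$, on which

$$\|T'(v)\|\le2,\qquad\|R(v)\|\le2^{-k-1}. \tag{2.3}$$

With $a=\max_K\|A\|$ we define

$$\ell(v)=\|v\|+2a\|F(v)\|,\qquad V=\{v:\ell(v)<r\}\subset K.$$

For $v\in V$ we have $\|T(v)\|\le\|v\|+a\|F(v)\|$. Together with (2.2) and (2.3) this yields

$$\|F(T(v))\|\le\tfrac12\|F(v)\|,\qquad\ell(T(v))\le\ell(v). \tag{2.4}$$

Thus $V$ is an open zero-neighborhood with $T(V)\subset V$.

The recursion $A_0=A$, $A_{n+1}=(A_n\circ T)R$ therefore defines matrix functions of class $C^k$ on $V$. They satisfy

$$T^n-T^{n+1}=A_nF,\qquad n\ge0. \tag{2.5}$$

For $n=0$ this is (1.2), and the induction step is $(A_nF)\circ T=(A_n\circ T)RF=A_{n+1}F$.

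For a function $G$ on $V$ we write $|G|_j=\sup_{v\in V}\|D^jG(v)\|$.

**Lemma 2.3:** For $j=0,\dots,k$ we have $\sum_{n=0}^\infty|A_n|_j<\infty$.

**Proof:** Differentiate $A_{n+1}=(A_n\circ T)R$ in $j$ directions. By the chain and product rules the result is a finite sum of terms

$$\big((D^iA_n)\circ T\big)\big(D^{\nu_1}T,\dots,D^{\nu_i}T\big)\,D^{\nu_0}R,\qquad \nu_0+\dots+\nu_i=j,\quad\nu_1,\dots,\nu_i\ge1,$$

where the directions are distributed among the derivatives of $T$ and $R$. The number and form of the terms do not depend on $n$.

Exactly one term has $i=j$, namely the one in which every differentiation falls on $A_n$. It equals $((D^jA_n)\circ T)(T',\dots,T')R$, and by (2.3) its norm is at most $2^j2^{-k-1}|A_n|_j\le\frac12|A_n|_j$. In all other terms $i<j$, and the factors coming from $T$ and $R$ are bounded on the compact set $K$. Hence, with $C$ independent of $n$,

$$|A_{n+1}|_j\le\tfrac12|A_n|_j+C\sum_{i<j}|A_n|_i,\qquad j=0,\dots,k. \tag{2.6}$$

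All these numbers are finite, because they are finite for $A_0=A$. Summing (2.6) over $n<N$, we find for $\sigma_j(N)=\sum_{n=0}^N|A_n|_j$ that

$$\sigma_j(N)\le|A|_j+\tfrac12\sigma_j(N)+C\sum_{i<j}\sigma_i(N),$$

and therefore

$$\sigma_j(N)\le2|A|_j+2C\sum_{i<j}\sigma_i(N).$$

The last sum is empty for $j=0$. By induction on $j$, each $\sigma_j(N)$ is bounded independently of $N$. ∎

**Proof (Theorem 2.2):** By Lemma 2.3 the series $B=\sum_{n\ge0}A_n$ and its termwise derivatives up to order $k$ converge uniformly on $V$. So $B$ is of class $C^k$. The function $F$ and its derivatives up to order $k$ are bounded on $K$, and (2.5) gives, with convergence in the same sense,

$$T^N=\mathrm{id}-\Big(\sum_{n<N}A_n\Big)F\ \longrightarrow\ \mathrm{id}-BF=T_\infty. \tag{2.7}$$

This proves $T_\infty\in C^k(V,\mathbb R^{m+p})$.

From (2.4) we get $F(T_\infty(v))=0$ and $\ell(T_\infty(v))\le\ell(v)<r$, so that $T_\infty(v)\in M\cap V$. If $v\in M\cap V$, then $R(v)=0$, hence $A_n(v)=0$ for $n\ge1$ and $B(v)=A(v)$. Since $F(v)=0$, formula (2.7) yields $T_\infty(v)=v$ and $T_\infty'(v)=I-A(v)F'(v)=P(v)$. ∎

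**Remark 2.4:** Quadratic convergence was not used, but it follows at once from (2.2). Replace $I$ by $F'(v)A(v)$ in the definition of $R$. Since $F'$ is Lipschitz on $K$, we obtain $\|R(v)\|\le c\|F(v)\|$ on $V$ for some $c>0$. If $v\in V$ and $c\|F(v)\|\le\alpha<1$, induction gives $c\|F(T^n(v))\|\le\alpha^{2^n}$, and so

$$\|T^n(v)-T_\infty(v)\|\le a\sum_{i\ge n}\|F(T^i(v))\|\le\frac{a}{c(1-\alpha)}\,\alpha^{2^n}.$$

## 3. THE INVARIANT FOLIATION OF THE GAUSS-NEWTON OPERATOR

We turn to the starting points that share a given limit. For a zero-neighborhood $V_0\subset V$, to be chosen below, and for $s\in U$, let

$$M_s=\{v\in V_0:T_\infty(v)=v_\infty(s)\},\qquad P_s=P(v_\infty(s)).$$

The $m$-dimensional space $N(P_s)$ is the normal space of $M$ at $v_\infty(s)$. The next statement contains [2, Theorem 3.1].

**Theorem 3.1:** Let $F$ be as in Theorem 2.1. There are open zero-neighborhoods $V_0\subset V$, $W_0\subset Y$, $U_1\subset U$ and a function $\tilde u_0\in C^k(W_0\times U_1,\mathbb R^{m+p})$ such that

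$$\Phi(w,s)=v_\infty(s)+\tilde u_0(w,s)$$

is a $C^k$-diffeomorphism of $W_0\times U_1$ onto $V_0$. For all $w\in W_0$ and $s\in U_1$,

$$M_s=\Phi(W_0\times\{s\}),\qquad T(M_s)\subset M_s, \tag{3.1}$$

$$\tilde u_0(0,s)=0,\qquad(I-P_0)\tilde u_0(w,s)=w, \tag{3.2}$$

$$\operatorname{Range}\frac{\partial\tilde u_0}{\partial w}(0,s)=N(P_s),\qquad\frac{\partial\tilde u_0}{\partial w}(0,0)=I_\hookrightarrow, \tag{3.3}$$

where $I_\hookrightarrow$ is the inclusion of $Y$ in $\mathbb R^{m+p}$. Thus the fibers $M_s$, $s\in U_1$, foliate $V_0$ into positively invariant $m$-dimensional $C^k$-submanifolds which meet $M$ orthogonally.

**Proof:** Define a $C^k$-map $\Psi:V\to Y\times X$ by

$$\Psi(v)=\big((I-P_0)(v-T_\infty(v)),\ P_0T_\infty(v)\big).$$

By (2.1) we have $\Psi(0)=0$ and $\Psi'(0)h=((I-P_0)h,P_0h)$. Hence $\Psi$ has a local $C^k$-inverse $\Phi$, and $\partial_w\Phi(0,0)=I_\hookrightarrow$. For $(w,s)$ near $(0,0)$ we claim that

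$$\Phi(0,s)=v_\infty(s),\qquad T_\infty(\Phi(w,s))=v_\infty(s),\qquad T(\Phi(w,s))=\Phi(g(w,s),s), \tag{3.4}$$

where $g$ is the first component of the $C^k$-map $\Psi\circ T\circ\Phi$. The first identity holds because $\Psi(v_\infty(s))=(0,s)$. The second holds because $T_\infty(\Phi(w,s))$ is a point of $M$ whose projection under $P_0$ is $s$. The third follows from $T_\infty\circ T=T_\infty$, which shows that $T$ leaves the second component of $\Psi$ unchanged.

Since $T$ fixes $v_\infty(s)$, we have $g(0,s)=0$. Since $T'(0)=P_0$ vanishes on $Y$, we have $\partial_wg(0,0)=0$. Choose open balls $W_0\subset Y$ and $U_1\subset U$ centered at zero, so small that $\Phi$ is defined on $W_0\times U_1$ and that (3.4) and $\|\partial_wg\|\le\frac12$ hold there. Then $\|g(w,s)\|\le\frac12\|w\|$, so $g$ maps $W_0\times U_1$ into $W_0$. Set

$$V_0=\Phi(W_0\times U_1),\qquad\tilde u_0(w,s)=\Phi(w,s)-v_\infty(s).$$

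As $v_\infty$ is injective, the last two identities in (3.4) give (3.1). The first two, together with the first component of $\Psi(\Phi(w,s))=(w,s)$, give (3.2).

Finally, differentiate the second identity in (3.4) with respect to $w$ at $w=0$. By (2.1) we obtain $P_s\,\partial_w\Phi(0,s)=0$. The map $\partial_w\Phi(0,s)$ is injective and $\dim Y=m=\dim N(P_s)$, so its range is $N(P_s)$. Since $\partial_w\tilde u_0=\partial_w\Phi$, this proves (3.3). ∎

**Remark 3.2:** a. Let $\Omega$ be the set of all points whose Gauss-Newton sequence stays where $F'$ has rank $m$ and converges to a regular zero. Given $v\in\Omega$, apply Theorem 2.2 at its limit. Some iterate $T^n$ is of class $C^k$ near $v$ and maps a neighborhood of $v$ into the resulting set $V$. From $T_\infty=T_\infty\circ T^n$ we see that $\Omega$ is open and that $T_\infty$ is of class $C^k$ on all of $\Omega$. Since $\Omega$ does not depend on $k$, the limit map is of class $C^\infty$ on $\Omega$ whenever $F$ is of class $C^\infty$.

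b. The order $k$ in Theorem 2.2 cannot be raised to $k+1$ in general. Take $F(x,y)=y-f(x)$ with $f(x)=|x|^{k+3/2}$, so that $F\in C^{k+1}(\mathbb R^2,\mathbb R)$. Suppose that the first component $\pi$ of $T_\infty$ were of class $C^{k+1}$ near $0$. For a fixed small $y\ne0$ the function

$$H(x,q)=\pi\Big((x,y)-\frac{y-f(x)}{1+q^2}\,(-q,1)\Big)-\pi(x,y)$$

would then be of class $C^{k+1}$ near $(0,0)$. The identity $\pi\circ T=\pi$ gives $H(x,f'(x))=0$, and (2.1) gives $\partial_qH(0,0)=y\ne0$. By the implicit function theorem $f'$ would be of class $C^{k+1}$ near $0$, which is false.
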